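# Random Spectra Tie, Inverted Spectra Can Win: The One-Step Capacity of Every Spectral Update in a Gaussian Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

`Muon` still trains language models well when its flat spectrum is replaced by random numbers (`Kaon`) or by negative powers of the gradient's singular values (`Freon`). We determine which spectra match or beat the flat one for one full-batch step on a $d\times d$ linear associative memory. The embeddings are Gaussian, with any covariances whose smallest eigenvalue is within a factor $d^{o(1)}$ of the average. Item frequencies follow a Zipf law with exponent $\alpha\ge1$, held constant on octaves of rank. For *every* rule that computes non-negative singular values from those of the gradient, we prove a formula for the capacity beyond $d$ items, sharp up to $d^{o(1)}$. The spectrum enters only through a weighted $\ell^1$ norm and a weighted $\ell^2$ norm. This has three consequences. First, multiplying any spectrum by i.i.d. positive noise with mild moment conditions preserves its capacity exponent, so random spectra tie with `Muon`. Second, no unitarily invariant linear minimization oracle (LMO) has a larger exponent than `Muon`, and all of them are polynomially suboptimal when the keys are sufficiently anisotropic. Third, we find the exponent of $(GG^\top)^{-c}G$ for all $c\in[0,1]$. Exactly one value, $c=3/4$, attains the best spectral capacity $d^{1+1/(2\alpha)}$ throughout the model.

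## 1 Introduction

`Muon` [11] replaces a gradient matrix by its polar factor. The usual justification is geometric: the polar factor solves the LMO of the spectral norm [1, 16]. Shumaylov et al. [18] challenged this account with two experiments. Their optimizer `Kaon` uses random singular values and matches `Muon`. Their family `Freon`, with updates $(GG^\top)^{-c}G$, performs well at $c=2/3$ and $c=3/4$, where it reverses the order of the singular values. No unitarily invariant LMO can do that. Later experiments also favour giving the bulk of the spectrum more weight than its head, and find little value in finer detail [3, 21].

Existing theory does not say which spectra are equivalent. The convergence theorems of [18] cover random spectra but do not give tight rates. The isotropic curvature model of Su [19] yields optimal updates that preserve the order of the singular values. Davis and Drusvyatskiy [6] compare one spectral step with one Euclidean step, and Paquette et al. [15] derive high-dimensional dynamics for stochastic spectral optimizers.

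Associative memory [2, 14, 20] is a natural place to compare spectra, because there the spectrum changes an exponent. For isotropic Gaussian embeddings and frequencies $i^{-\alpha}$ with $\alpha>1$, Kim et al. [12] proved that one step of a smoothed `Muon` stores about $d^{1+1/(2\alpha)}$ items, while one gradient step stores about $d^{1/(2\alpha)}$. This is the closest earlier work. Its authors argue heuristically that the first rate is optimal and that the exact polar factor attains it. They also observe numerically that `Muon` falls behind Newton's method when the keys become anisotropic. Their theorem on `Muon` concerns one smooth spectral map, whereas a random spectrum has no regularity at all.

We treat all spectra at once. We study one full-batch step on a square memory, with frequencies constant on octaves and with covariances that satisfy an eigenvalue floor (Section 2.1). All capacities below are up to factors $d^{o(1)}$.

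1. **A capacity formula for every spectrum (Theorem 3.1).** There are positive weights $\gamma_k,\lambda_k$, not depending on the spectrum $h$, such that the threshold for reliable recall beyond rank $d$ is
$$\Big(\sum\nolimits_k\gamma_kh_k\Big/\sqrt{\sum\nolimits_k\lambda_kh_k^2}\Big)^{1/\alpha}.$$
The rule that produces $h$ from the singular values may be random, discontinuous or non-monotone. It follows that random multipliers do not change the exponent of any spectrum (Theorem 3.4).

2. **A barrier for all unitarily invariant LMOs (Theorem 3.6).** `Muon` has capacity $d\cdot d_{\rm eff}^{1/(2\alpha)}$, where $d_{\rm eff}\le d$ is the participation ratio of the key covariance. No order-preserving spectrum does better. For key eigenvalues proportional to $1/j$, this limits every such LMO to $d^{1+o(1)}$ reliably recalled items.

3. **The phase diagram of `Freon` (Theorem 3.7 and Corollary 3.8).** Inverting the spectrum removes the cost of anisotropy, until the smallest singular values take over at $c=3/4$. When the frequencies and key eigenvalues both decay like $1/j$, the capacity formula gives $d^{\min\{2c,\,3-2c\}}$.

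The proofs never differentiate the spectral map. They rest on two symmetries of the model and on an operator inequality that ties the singular vectors of the gradient to the embeddings (Lemma B.3).

## 2 Background and Methods

### 2.1 The Associative Memory Model

We let $d\to\infty$ with $\alpha\ge1$ fixed. There are $N$ items, where $N+1$ is a power of two and $d^2\le N\le d^{O(1)}$. Item $i$ has a key $x_i\sim\mathcal N(0,B)$ and a value $y_i\sim\mathcal N(0,A)$ in $\mathbb R^d$, all independent. The covariances are arbitrary subject to
$$\operatorname{tr}A=\operatorname{tr}B=1,\qquad A,B\succeq d^{-1-o(1)}I.\tag{1}$$
We call the second condition the *floor*. It holds for eigenvalues proportional to $j^{-\kappa}$ with $0\le\kappa\le1$. It also holds for any covariance with an isotropic component that carries a fixed share of the trace.

For a power of two $n$, the *octave* $I_n$ is $\{n,\dots,2n-1\}$. Write $p_k=k^{-\alpha}$. Every item of $I_n$ has weight $p_n$. Let $X_n,Y_n\in\mathbb R^{d\times n}$ hold the keys and values of $I_n$. The negative gradient at $W=0$ of the loss $\frac12\sum_np_n\|WX_n-Y_n\|_F^2$ is
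$$G=\sum_np_nY_nX_n^\top=\sum_{k=1}^d\sigma_ku_kv_k^\top,\qquad \sigma_1>\dots>\sigma_d>0\quad\text{a.s.}$$
As in [12], a matrix $W$ *recalls* item $i$ if $y_i^\top Wx_i>y_j^\top Wx_i$ for all $j\ne i$. Recall is unchanged by positive rescaling of $W$, so the step size plays no role.

**Notation.** For non-negative random variables, $a\prec b$ means that $\mathbb P(a\le d^\varepsilon b)\to1$ for each fixed $\varepsilon>0$. The inequality is required simultaneously for all indices in the statement. We write $a\approx b$ if $a\prec b$ and $b\prec a$. For positive semidefinite matrices, these symbols refer to the Loewner order $\preceq$. The operator norm is $\|\cdot\|$.

### 2.2 Spectral Updates

A *spectral rule* is a measurable map from $(\sigma_1,\dots,\sigma_d)$ and an independent random seed to a vector $h\in[0,\infty)^d\setminus\{0\}$. It may depend on $d,\alpha,A,B$. Its update is
$$W=\sum_kh_ku_kv_k^\top .$$
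This is the preconditioned spectral descent of [18], with zero entries allowed. Our main examples are the following.

- `Muon` has $h=\mathbf 1$.
- `Kaon`, in the idealized form of [18, Theorem 2.5], has i.i.d. positive entries $h_k$.
- `Freon`$(c)$ has $h_k=\sigma_k^{1-2c}$. It equals gradient descent at $c=0$ and `Muon` at $c=1/2$.

A rule is *order-preserving* if $h_1\ge\dots\ge h_d$. The LMO of every unitarily invariant norm is such a rule [18, Theorem 2.1], with any ties broken using only the singular values.

## 3 Theoretical Results

All results are in the model of Section 2.1. Proofs are in Appendices B–E.

### 3.1 The Two Quantities

Diagonalize
$$\Sigma=\sum_np_n^2Y_nY_n^\top=\sum_{l=1}^ds_le_le_l^\top,\qquad s_1>\dots>s_d>0 .$$
Let $\mathcal D(M)=\sum_l(e_l^\top Me_l)\,e_le_l^\top$ be the diagonal part of $M$ in this basis. Define
$$\gamma_k=\sigma_k\,u_k^\top\Sigma^{-1}\mathcal D(A)\,u_k,\qquad \lambda_k=\frac{v_k^\top Bv_k}{k}.$$
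Both are positive, since $\Sigma$ and $\mathcal D(A)$ commute. Neither depends on the rule. Set
$$\underbrace{S(h)=\sum_k\gamma_kh_k}_{\text{signal}},\qquad\underbrace{\nu(h)=\Big(\sum_k\lambda_kh_k^2\Big)^{1/2}}_{\text{interference}},\qquad \mathcal C(h)=\Big(\frac{S(h)}{\nu(h)}\Big)^{1/\alpha}.$$

**Theorem 3.1 (Capacity of Every Spectral Update).** *Let $h$ be any spectral rule and let $\varepsilon>0$.*

*(a) With probability tending to one, every item of every octave with $16d\le n\le d^{-\varepsilon}\mathcal C(h)$ is recalled.*

*(b) Let $n=n(d)$ be any sequence of octaves. With probability tending to one, if $n\ge d^\varepsilon\max\{d,\mathcal C(h)\}$, then at most $(\frac12+\varepsilon)n$ items of $I_n$ are recalled.*

We therefore call $\mathcal C(h)$ the *capacity*. When $\mathcal C(h)\prec d$, the theorem says only that reliable recall fails beyond rank $d^{1+\varepsilon}$.

**Note 3.2.** The ratio $S^2/\nu^2$ has the same form as the product of squared alignment and descent potential in [18, Section 3.1]. Here the numerator has no negative coefficients, and the denominator has no cross terms. Singular directions cannot cancel in either quantity, which is why the fine structure of $h$ is irrelevant.

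### 3.2 Kaon

**Definition 3.3.** A vector $\xi\in(0,\infty)^d$ is *admissible noise* in either of two cases.

- It is the output of a spectral rule, and $\xi_k\approx1$ for all $k$.
- Its entries are i.i.d. and independent of everything else, with a fixed law satisfying $\mathbb E\xi_1^2<\infty$ and $\mathbb E|\log\xi_1|<\infty$.

The first case allows multipliers chosen adversarially from the singular values. The second includes uniform noise on $(0,1)$.

**Theorem 3.4 (Random Spectra Tie).** *Let $d_{\rm eff}=1/\operatorname{tr}B^2$, and let $h$ be any spectral rule.*

*(a) For any admissible noise $\xi$, the entrywise product satisfies $\mathcal C(\xi h)\approx\mathcal C(h)$.*

*(b) `Muon`, and hence `Kaon` with admissible noise, has capacity $\approx d\cdot d_{\rm eff}^{1/(2\alpha)}$.*

*(c) If $\bar h$ is the mean of $h_k$ over $d/4<k\le d/2$, then $\mathcal C(h)\succ(\bar h/\max_kh_k)^{1/\alpha}\,\mathcal C(\mathbf 1)$.*

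**Note 3.5.** Part (c) gives a simple test for Newton–Schulz and chaotic iterations. A bounded output whose mean over the second quartile is $d^{-o(1)}$ has at least `Muon`'s exponent.

### 3.3 A Barrier for the LMO Framework

**Theorem 3.6 (`Muon` Is the Best LMO).** *Every order-preserving spectral rule satisfies $\mathcal C(h)\prec d\cdot d_{\rm eff}^{1/(2\alpha)}$. Every spectral rule satisfies $\mathcal C(h)\prec d^{1+1/(2\alpha)}$.*

If $d_{\rm eff}=d^{1-o(1)}$, the bounds agree and `Muon` has the best exponent of any spectral rule. If $d_{\rm eff}$ is polynomially smaller than $d$, no choice of unitarily invariant norm closes the gap. The next section shows that `Freon` does.

### 3.4 Freon

Write $\theta=(2c-1)\alpha$ and $\theta_+=\max\{\theta,0\}$.

**Theorem 3.7 (Capacity of `Freon`).** *For fixed $c\in[0,1]$, the capacity of `Freon`$(c)$, with or without admissible noise, is*
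$$\mathcal C\approx d^{2c}\Big(\operatorname{tr}B^{2-2\theta_+}+d^{\,2\theta+4c-4}\Big)^{-1/(2\alpha)}.$$

The first term in the bracket carries the effect of anisotropy. The second comes from the smallest singular values of the square matrix $G$. The value covariance $A$ does not affect the exponent.

**Corollary 3.8 (The Exponent $c=3/4$).**

*(a) For all covariances satisfying (1), every $c\in[\frac12+\frac1{4\alpha},\frac34]$ gives $\mathcal C\approx d^{1+1/(2\alpha)}$.*

*(b) If $B$ has eigenvalues proportional to $j^{-\kappa}$ with $\kappa\in[0,1]$, then $\mathcal C\approx d^{E}$, where*
$$E=\begin{cases}2c+\frac1\alpha\min\{1-\kappa,\ \frac12\},&c\le\frac12,\\[3pt] 1+\frac1\alpha\min\{1-\kappa+\kappa\theta,\ \frac12,\ 2-2c\},&c\ge\frac12.\end{cases}$$

*(c) For $\kappa=1$, the optimal values of $c\in[0,1]$ are exactly those in (a). Hence $c=3/4$ is the only value that is optimal for all $\alpha\ge1$ and all covariances satisfying (1).*

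For $\alpha=1$, the exponents of $\mathcal C$ are as follows.

| Update | Isotropic keys | Key eigenvalues $\propto1/j$ |
|---|---|---|
| `Muon`, the best LMO | $3/2$ | $1$ |
| `Kaon` | $3/2$ | $1$ |
| `Freon`$(2/3)$ | $3/2$ | $4/3$ |
| `Freon`$(3/4)$ | $3/2$ | $3/2$ |
| `Freon`$(1)$ | $1$ | $1$ |

An inverted spectrum gives little weight to the leading singular directions, so one might expect it to lose the frequent items. It loses at most the first $d^{\varepsilon}$ of them.

**Proposition 3.9 (Frequent Items).** *Suppose that $c\in(\frac12,\frac34]$, or that $c=\frac12$ and $\|B\|\le d^{-\delta_0}$ for a fixed $\delta_0>0$. Let $\varepsilon>0$. With probability tending to one, `Freon`$(c)$, with or without admissible noise, recalls every item of every octave with $d^\varepsilon\le n\le16d$.*

In particular, with probability tending to one, `Freon`$(3/4)$ recalls all items of rank between $d^\varepsilon$ and $d^{1+1/(2\alpha)-\varepsilon}$. It uses no knowledge of $\alpha$, $A$ or $B$.

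## 4 Conclusion

In this one-step model, two weighted norms of a spectrum determine its capacity exponent beyond $d$ items. Random multipliers preserve both norms up to $d^{o(1)}$, so `Kaon` ties with `Muon`. The coarse slope of the spectrum does matter: for sufficiently anisotropic keys, the best capacity requires a slope that no unitarily invariant LMO allows. For $\kappa=1$ and $\alpha=3/2$, the optimal range is $[2/3,3/4]$, whose endpoints are the values used in the NanoGPT experiments of [18]. Whether the same mechanism operates in those experiments remains open.

## A Limitations

1. **One step.** We analyse one exact, full-batch step on a square matrix. The threshold $3/4$ uses squareness.
2. **The model.** Our proofs need frequencies that are constant on octaves, and they need the floor (1). Kim et al. [12] use unrounded frequencies and allow minibatches. Their cross-entropy gradient also has a rank-one centring term that our $G$ lacks.
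3. **Resolution.** We determine exponents only. Above capacity we prove that about half of the items, or more, are missed. We make no claim about the first $d^\varepsilon$ items.
4. **Chaotic iterations.** Theorem 3.1 applies to the deterministic chaotic implementation of `Kaon`. We do not prove that its output passes the test in Note 3.5.

## B The Spectrum and Singular Vectors of the Gradient

### B.1 Standard Facts

Here $c_0,C_0>0$ are absolute constants and $\Gamma$ is an $a\times b$ standard Gaussian matrix. In (G1) and (G2), $a\ge b$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ lie within $\sqrt b+t$ of $\sqrt a$ [5].
- **(G2)** $\mathbb P\big(\sigma_{\min}(\Gamma)\le\eta(\sqrt a-\sqrt{b-1})\big)\le(C_0\eta)^{a-b+1}+e^{-c_0a}$ [17]. For $a=b\to\infty$, $\sqrt a\,\sigma_{\min}(\Gamma)$ converges in distribution [7].
- **(G3)** Let $\hat C$ be the sample covariance of $n$ i.i.d. $\mathcal N(0,C)$ vectors, and let $r=\operatorname{tr}C/\|C\|$. For $t\ge1$, with probability at least $1-e^{-t}$ [13],
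$$\|\hat C-C\|\le C_0\|C\|\big(\sqrt{(r+t)/n}+(r+t)/n\big).$$
- **(G4)** For fixed $M,Q$, with probability at least $1-e^{-t^2/2}$,
$$\|M\Gamma Q\|\le\|M\|\|Q\|_F+\|M\|_F\|Q\|+t\|M\|\|Q\|.$$
This is Chevet's inequality [4] combined with Gaussian concentration.
- **(G5)** Let $o$ be uniform on the unit sphere of $\mathbb R^n$, and let $M\ne0$ be fixed. Each of the events
$$\|Mo\|>t\|M\|_F/\sqrt n,\qquad |o^\top Mo-\operatorname{tr}M/n|>t\|M\|_F/n\quad(M\text{ square})$$
has probability at most $C_0e^{-c_0t}$. Also $\mathbb P(\|Mo\|\le\eta\|M\|_F/\sqrt n)\le C_0\eta$. The same bounds hold with $g/\sqrt n$ in place of $o$, for a standard Gaussian vector $g$.

For $g$, the tail bounds in (G5) follow from the Hanson–Wright inequality [10]. The small-ball bound follows from $\mathbb Ee^{-t\|Mg\|^2}\le(1+2t\|M\|_F^2)^{-1/2}$. They transfer to $o=g/\|g\|$ because $o$ and $\|g\|$ are independent. We also use that $M\mapsto M^q$ is operator monotone for $q\in[0,1]$ [8].

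### B.2 Singular Values

Let $X,Y\in\mathbb R^{d\times N}$ hold all keys and values, and let $P$ be the diagonal matrix of weights. The matrix $F=\Sigma^{-1/2}YP$ has orthonormal rows. Hence $Z=FX^\top B^{-1/2}$ is a $d\times d$ standard Gaussian matrix independent of $Y$, and
$$G=\Sigma^{1/2}ZB^{1/2}.\tag{2}$$
Exchanging keys and values transposes $G$, so each lemma in this appendix has a mirror image. There are $O(\log d)$ octaves, and logarithmic factors are absorbed by $\prec$. By (1), the $j$-th eigenvalue of $A$ or $B$ is at most $1/j$.

**Lemma B.1.** *For all octaves,*
$$Y_nY_n^\top+I\approx nA+I.\tag{3}$$
*With probability tending to one,*
$$\tfrac14nA\preceq Y_nY_n^\top\preceq4nA\qquad\text{for all }n\ge16d.\tag{4}$$
*Moreover, $\sigma_k(Y_n)\succ1$ if $k\le\min\{n,d/2\}$, or if $k\le d\le n/2$.*

*Proof.* Let $\zeta=(\log d)^2/n$. The vectors $(A+\zeta I)^{-1/2}y_i$ have a covariance $C$ with $\|C\|\le1$ and $\|C\|\le\operatorname{tr}C\le n/(\log d)^2$. By (G3) with $t=\log d$, we have $\|\hat C-C\|=o(1)$ for all octaves with probability tending to one. Then $Y_nY_n^\top/n+\zeta I$ is within a factor two of $A+\zeta I$, which gives (3). Statement (4) is (G1). The last claim follows from the floor and (G1), applied to $k$ columns of $A^{-1/2}Y_n$ or to the whole matrix. ∎

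**Lemma B.2.** *For $1\le k\le d$,*
$$s_k\approx p_k^2,\qquad \frac{d-k+1}{d}\,p_k\prec\sigma_k\prec p_k.$$
*Also $\|G^{-1}\|_F\succ d/p_d$.*

*Proof.* **Upper bounds.** The octaves $n<k/4$ contribute rank less than $k/2$ to $\Sigma$ and to $G$. By (3), the rest of $\Sigma$ is $\prec k^{1-2\alpha}(A+I/k)$. Weyl's inequality gives $s_k\prec p_k^2$.

In the rest of $G$, project out the top $\lfloor k/4\rfloor$ eigenvectors of $A$ on the left and of $B$ on the right. The total rank removed is less than $k$. By (3) and its mirror image, the remainder has norm $\prec\sum_{n\ge k/4}p_n\,n/k\prec p_k$, since $\alpha\ge1$.

**Lower bounds.** Let $n$ be the least power of two with $n\ge4k$. Then $\Sigma\succeq p_n^2Y_nY_n^\top$, so Lemma B.1 gives $s_k\succ p_k^2$.

By (2) and the floor, $\sigma_k\succ\sqrt{s_k/d}\;\sigma_{\min}\big(Z^\top[e_1,\dots,e_k]\big)$. Apply (G2) with $\eta=d^{-\varepsilon}$, and use $\sqrt d-\sqrt{k-1}\ge(d-k+1)/(2\sqrt d)$. The failure probabilities sum to $o(1)$ over $k$.

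**The inverse.** Let $\Pi$ and $\Pi'$ project onto the bottom $\lceil d/2\rceil$ eigenvectors of $B$ and $\Sigma$. By (2),
$$\|G^{-1}\|_F\succ(\sqrt d/p_d)\,\|\Pi Z^{-1}\Pi'\|_F.$$
For a fixed $d\times d$ matrix $M$ and a Haar orthogonal $O$, concentration on the sphere, applied to each column, gives $\|\Pi OM\|_F\ge\|M\|_F/2$ with probability $1-o(1)$. Given $Y$, the law of $Z^{-1}$ is invariant under rotations on both sides. Therefore $\|\Pi Z^{-1}\Pi'\|_F\succ\|Z^{-1}\|_F\succ\sqrt d$, by (G2). ∎

### B.3 Singular Vectors

Define
$$R_Y=\sum_n\frac{Y_nY_n^\top}{n},\qquad T_U=\sum_k\frac{u_ku_k^\top}{k},$$
and define $R_X,T_V$ in the same way from the keys and the $v_k$.

We partition $\{1,\dots,d\}$ into $O(\log d)$ *blocks*. These are the octaves intersected with $[1,d/2]$, together with a last block $(d/2,d]$. A block is labelled by its least index $k$. We write $U_{[k]},V_{[k]},h_{[k]}$ for the singular vectors and the entries of $h$ in that block. Put
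$$\rho(n,k)=\min\{(n/k)^\alpha,\ (n/k)^{1/2}\}.$$

**Lemma B.3.** *We have*
$$\Sigma\prec T_U^{2\alpha},\qquad A\prec R_Y\approx\Sigma^{1/(2\alpha)}\approx T_U,\qquad B\prec R_X\approx T_V.$$
*For all octaves and blocks, $\|Y_n^\top U_{[k]}\|\prec\rho(n,k)$ and $\|X_n^\top V_{[k]}\|\prec\rho(n,k)$.*

*Proof.* The bound $A\prec R_Y$ follows from (4).

**Step 1: $R_Y\prec\Sigma^{1/(2\alpha)}$.** Let $w$ be a unit vector in the span of the $e_l$ with $l$ in block $k$. Then $w^\top\Sigma w\prec p_k^2$. For $n\le2k$,
$$\|Y_n^\top w\|^2/n\le n^{2\alpha-1}\,w^\top\Sigma w\prec1/k.$$
Taking the octave $n\in[k,2k)$ and using (3), we get $w^\top Aw\prec1/k$. Using (3) again, $\|Y_n^\top w\|^2/n\prec1/k$ for $n>2k$ as well. These bounds are uniform in $w$. Splitting a general vector into blocks and applying Cauchy–Schwarz gives $R_Y\prec\sum_le_le_l^\top/l\approx\Sigma^{1/(2\alpha)}$.

**Step 2: $\Sigma\prec T_U^{2\alpha}$.** For a unit vector $u$, write $\Sigma^{1/2}u=w'+w''$, where $w'$ is the component in the span of $e_1,\dots,e_{\lfloor d/2\rfloor}$. Then $\|w''\|\prec p_d$. By (G1), with probability tending to one and for all $u$, we have $\|Z^\top w'\|\ge\sqrt d\,\|w'\|/10$ and $\|Z\|\le3\sqrt d$. With (2) and the floor, this gives
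$$\|\Sigma^{1/2}u\|\prec\|G^\top u\|+p_d.$$
So $\Sigma\prec GG^\top+p_d^2I\prec T_U^{2\alpha}$, by Lemma B.2. Operator monotonicity gives $\Sigma^{1/(2\alpha)}\prec T_U$.

Steps 1 and 2 show that $Y_nY_n^\top\prec nT_U$ and $p_n^2Y_nY_n^\top\prec T_U^{2\alpha}$. Hence $\|Y_n^\top U_{[k]}\|\prec\rho(n,k)$, and the mirror image holds too.

**Step 3: $T_U\prec R_Y$.** In any block but the last, the singular values are $\succ p_k$. Since $\sigma_lu_l^\top z=v_l^\top G^\top z$, we have, uniformly in $z$,
$$\|U_{[k]}^\top z\|\prec\sum_n\frac{p_n}{p_k}\,\rho(n,k)\,\|Y_n^\top z\|\prec\sqrt{k\,z^\top R_Yz}.$$
The second step uses $(p_n/p_k)\,\rho(n,k)\sqrt n\le\sqrt k$, which holds because $\alpha\ge1$. For the last block, the same bound follows from $R_Y\succ A\succ I/d$. Summing over blocks finishes the proof. ∎

The map $\mathcal D$ preserves the Loewner order and fixes functions of $\Sigma$. With $C_n=Y_nY_n^\top$, Lemma B.3 therefore gives
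$$\mathcal D(A)\prec\Sigma^{1/(2\alpha)}\approx T_U,\qquad\mathcal D(C_n)\prec n\Sigma^{1/(2\alpha)}\approx nT_U,\qquad p_n^2\,\mathcal D(C_n)\preceq\Sigma.\tag{5}$$

## C Proof of the Capacity Formula

Fix a spectral rule, and write $S=S(h)$, $\nu=\nu(h)$ and $L_{ji}=y_j^\top Wx_i$. Define
$$\mu_n=\frac{\operatorname{tr}(Y_n^\top WX_n)}{n},\qquad\tau_{n',n}=\frac{\|Y_{n'}^\top WX_n\|_F}{\sqrt{nn'}},\qquad\tau_n=\max_{n'}\tau_{n',n}.$$
Almost surely $\tau_n>0$. We first show that $\mu_n/\tau_n$ decides recall, and then compute both terms.

### C.1 Rotating the Items

**Lemma C.1.** *Fix $\delta>0$.*

*(a) With probability tending to one, every octave with $\mu_n\ge d^\delta\tau_n$ is recalled in full.*

*(b) For any sequence of octaves $n\ge32d$, with probability tending to one, $|\mu_n|\le d^{-\delta}\tau_n$ implies that at most $(\frac12+\delta)n$ items of $I_n$ are recalled.*

*Proof.* Replace each pair $(X_n,Y_n)$ by $(X_nO_n,Y_nO_n)$, with independent Haar orthogonal matrices $O_n$. The law of the data is unchanged. The values of $G$, $W$, $\mu_n$ and $\tau_{n',n}$ are also unchanged. We may therefore fix the original data and the seed, and use only the randomness of the $O_n$.

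For $i\in I_n$ and $j\in I_{n'}$, we then have $L_{ji}=o_j^\top M_{n',n}o_i$. Here $M_{n',n}=Y_{n'}^\top WX_n$ is fixed, and $o_i,o_j$ are columns of $O_n,O_{n'}$.

(a) For $j\ne i$, conditionally on $o_i$, the vector $o_j$ is uniform on the unit sphere of $\mathbb R^{n'}$, or of $o_i^\perp$ if $n'=n$. Apply (G5) with $t=(\log d)^2$, and take a union bound over the $N^2$ pairs. This gives $|L_{ji}|\prec\tau_n$ for $j\ne i$, and $|L_{ii}-\mu_n|\prec\tau_n$. The claim follows.

(b) Assume (4) and $|\mu_n|\le d^{-\delta}\tau_n$. Let $n_0$ be the octave in $[16d,32d)$. By (4), $\tau_{n,n}\le4\tau_{n_0,n}$. Hence some $n_*\ne n$ has $\tau_{n_*,n}\ge\tau_n/4$.

For $i\in I_n$, let $\ell_i=\max_{j\notin I_n}|L_{ji}|$. Three facts hold uniformly in the fixed data.

- By the small-ball bound, $\ell_i\ge\|M_{n_*,n}o_i\|/\sqrt{n_*}\ge d^{-\delta/2}\tau_n$ with probability $1-o(1)$.
- The ratio $\ell_i/\tau_{n,n}$ tends to infinity in probability. Indeed, $(L_{ji})_{j\in I_{n_0}}$ has a uniform direction. Its norm is at least $\eta\sqrt{n_0}\,\tau_{n_0,n}$ with probability at least $1-C_0\eta$. The largest coordinate of a uniform unit vector in $\mathbb R^{n_0}$, multiplied by $\sqrt{n_0}$, diverges in probability.
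- By (G5), $|L_{ii}-\mu_n|/\tau_{n,n}$ is bounded in probability.

Thus $|L_{ii}|<\ell_i$ with probability $1-o(1)$. By Markov's inequality, this holds for all but $\delta n/2$ items with probability $1-o(1)$.

Finally, multiply the columns of $O_n$ by independent fair signs. This preserves the law of $O_n$, and it preserves each $L_{ii}$ and $\ell_i$. It multiplies $(L_{ji})_{j\notin I_n}$ by the $i$-th sign. So each item with $|L_{ii}|<\ell_i$ is missed for at least one value of its own sign, whatever the other signs are. Hoeffding's inequality completes the proof. ∎

### C.2 The Interference

**Lemma C.2.** *For all octaves,*
$$\tau_n^2\approx\sum_k\frac{h_k^2\,\|X_n^\top v_k\|^2}{nk}.$$
*In particular, $\tau_n\approx\nu$ for $n\ge16d$.*

*Proof.* We have $\tau_n^2\approx\sum_{n'}\tau_{n',n}^2=\operatorname{tr}(X_n^\top W^\top R_YWX_n)/n$. By Lemma B.3, we may replace $R_Y$ by $T_U$. This gives the first claim, since $W^\top T_UW=\sum_kh_k^2v_kv_k^\top/k$. The second follows from the mirror image of (4). ∎

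The same identity shows that
$$\nu=\|T_U^{1/2}WB^{1/2}\|_F.\tag{6}$$

### C.3 The Signal

The next proof uses Gaussian conditioning, as in the analysis of message passing [9]. It then uses the sign symmetry familiar from orthogonally equivariant covariance estimation. Let
$$K=WG^\top=\sum_kh_k\sigma_ku_ku_k^\top,\qquad m_n=\frac{p_n}{n}\operatorname{tr}\big(K\Sigma^{-1}\mathcal D(C_n)\big),$$
$$H_n=I-p_n^2Y_n^\top\Sigma^{-1}Y_n,\qquad Q_n=p_n\Sigma^{-1/2}\mathcal D(C_n)^{1/2}.$$
Note that $m_n$ is linear in $h$ with non-negative coefficients.

**Lemma C.3.** *For all octaves,*
$$|\mu_n-m_n|\prec\nu\sqrt{\frac{\|H_n\|}{n}}+\frac1n\big\|\mathcal D(C_n)^{1/2}WB^{1/2}Z^\top Q_n\big\|_F.\tag{7}$$
*The right side is $\prec\big(n^{-1/2}+(d/n)^\alpha\big)\nu$.*

*Proof.* Condition on $Y$ and the seed. Split $X=XF^\top F+X^\perp$. The matrix $X^\perp$ is independent of $Z$, and hence of $W$. On the octave $I_n$, the split reads $X_n=p_nG^\top\Sigma^{-1}Y_n+X_n^\perp$. Therefore
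$$n\mu_n=p_n\operatorname{tr}(K\Sigma^{-1}C_n)+\operatorname{tr}(Y_n^\top WX_n^\perp).\tag{8}$$

**The second term.** The $I_n\times I_n$ submatrix of the projection $I-F^\top F$ is $H_n$. Given $Z$, the second term of (8) is thus a centred Gaussian. Its variance is at most
$$\|H_n\|\,\|Y_n^\top WB^{1/2}\|_F^2\prec\|H_n\|\,n\nu^2,$$
by Lemma B.3 and (6). This gives the first term of (7).

**The first term.** In the basis $(e_l)$, the first term of (8) is $\sum_{l,l'}a_{ll'}$, where $a_{ll'}=p_nK_{ll'}(C_n)_{ll'}/s_{l'}$. Its diagonal part is $nm_n$.

Let $D=\sum_l\epsilon_le_le_l^\top$ with independent fair signs $\epsilon_l$. Replacing $Z$ by $DZ$ preserves its law. Since $D$ commutes with $\Sigma$, this replaces $G$ by $DG$. The singular values are unchanged, so $h$ is unchanged and $K$ becomes $DKD$. The off-diagonal part becomes $\sum_{l\ne l'}\epsilon_l\epsilon_{l'}a_{ll'}$. Over the signs, it has mean zero and variance at most
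$$2\sum_{l,l'}a_{ll'}^2\le2p_n^2\,\big\|\mathcal D(C_n)^{1/2}K\Sigma^{-1}\mathcal D(C_n)^{1/2}\big\|_F^2.$$
Here we used $(C_n)_{ll'}^2\le(C_n)_{ll}(C_n)_{l'l'}$. The bound does not depend on the signs. By (2), $K\Sigma^{-1}=WB^{1/2}Z^\top\Sigma^{-1/2}$. Chebyshev's inequality and a union bound over the octaves now give (7).

**The last claim.** We have $\|H_n\|\le1$ and $\|Z\|\prec\sqrt d$. By (5) and (6), $\|\mathcal D(C_n)^{1/2}WB^{1/2}\|_F\prec\sqrt n\,\nu$. By (5) and Lemma B.2, $\|Q_n\|^2\prec np_n^2d^{2\alpha-1}$. Multiplying these bounds proves the claim. ∎

*Proof of Theorem 3.1.* By definition, $S=\operatorname{tr}(K\Sigma^{-1}\mathcal D(A))$. For $n\ge16d$, (4) shows that $m_n$ is within a factor four of
$$p_nS=(\mathcal C(h)/n)^\alpha\,\nu.$$
Also $\tau_n\approx\nu$, by Lemma C.2.

In case (a), $m_n\ge d^\varepsilon\nu/4$, while $|\mu_n-m_n|\prec\nu$ by Lemma C.3. So Lemma C.1(a) applies with $\delta=\varepsilon/2$.

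In case (b), Lemma C.3 gives $|\mu_n|\prec(d^{-\varepsilon}+d^{-1/2})\nu$. So Lemma C.1(b) applies with any $0<\delta<\min\{\varepsilon,1/2\}$. ∎

## D Proofs for Kaon, LMOs and Freon

### D.1 The Weights

**Lemma D.1.** *The following bounds hold.*

*(i) $1/(kd)\prec\lambda_k\prec1/k^2$.*

*(ii) $\gamma_k\prec d^\alpha\sqrt{\lambda_k}\prec d^\alpha/k$, and $\sum_k\sigma_k\gamma_k\prec1$.*

*(iii) $\gamma_k\succ d^{\alpha-1}$ for $d/4<k\le d/2$.*

*(iv) For fixed $\theta\ge0$, $\sum_kk^{2\theta}\lambda_k\approx\operatorname{tr}B^{2-2\theta}\succ d^{2\theta-1}$. For $\theta\ge1/2$, all three quantities are equivalent under $\approx$.*

*(v) For fixed $\eta\in(0,1)$, $\sum_{k\le d^\eta}\lambda_k\succ\operatorname{tr}B^2$.*

*Proof.* (i) This follows from the floor and $B\prec T_V$.

(ii) Since $\sigma_ku_k=Gv_k$, (2) gives $\gamma_k=u_k^\top\mathcal D(A)\Sigma^{-1/2}ZB^{1/2}v_k$. By (5),
$$\gamma_k\le\|\mathcal D(A)^{1/2}u_k\|\,\|\mathcal D(A)^{1/2}\Sigma^{-1/2}\|\,\|Z\|\,\|B^{1/2}v_k\|\prec k^{-1/2}\cdot d^{\alpha-1/2}\cdot\sqrt d\cdot\sqrt{k\lambda_k}.$$
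Next, $\sum_k\sigma_k\gamma_k=\operatorname{tr}(\mathcal D(A)ZBZ^\top)$ has expectation one. Markov's inequality applies.

(iii) The floor gives $\gamma_k\succ(\sigma_k/d)\,u_k^\top\Sigma^{-1}u_k$. By Jensen's inequality and Lemma B.3,
$$u_k^\top\Sigma^{-1}u_k\ge(u_k^\top\Sigma u_k)^{-1}\succ p_k^{-2}.$$
In the stated range, $\sigma_k\approx p_k\approx p_d$.

(iv) The sum equals $\operatorname{tr}(BT_V^{1-2\theta})$. By (i), it is $\succ d^{2\theta-1}$.

Suppose that $\theta\le1/2$. Operator monotonicity and $B\prec T_V$ give the lower bound $\operatorname{tr}B^{2-2\theta}$. For the upper bound, let $(f_j)$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_j$. Each $\|X_n^\top f_j\|^2/b_j$ is a $\chi^2_n$ variable, so $f_j^\top T_Vf_j\approx f_j^\top R_Xf_j\prec b_j$. Jensen's inequality gives $f_j^\top T_V^{1-2\theta}f_j\prec b_j^{1-2\theta}$. Multiply by $b_j$ and sum over $j$.

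If $\theta\ge1/2$, the sum is at most $d^{2\theta-1}\operatorname{tr}B=d^{2\theta-1}$. In this case $\operatorname{tr}B^{2-2\theta}\approx d^{2\theta-1}$ as well. One direction is Jensen's inequality, and the other is the floor.

(v) By (2) and the Gaussian small-ball bound in (G5),
$$\sum_k\sigma_k^2\,k\lambda_k=\|GB^{1/2}\|_F^2\ge s_1\|BZ^\top e_1\|^2\succ\operatorname{tr}B^2.$$
Since $k\sigma_k^2\prec1/k$, we get $\sum_k\lambda_k/k\succ\operatorname{tr}B^2$. By (iv) with $\theta=0$, the terms $k>d^\eta$ contribute $\prec d^{-\eta}\operatorname{tr}B^2$. The remaining terms must supply the lower bound. ∎

### D.2 Kaon

*Proof of Theorem 3.4.* (a) For noise of the first kind, the claim is immediate because the weights are positive.

For i.i.d. noise, let $w_k\ge0$ be any weights independent of $\xi$, and let $q\in\{1,2\}$. Markov's inequality gives $\sum_kw_k\xi_k^q\le d^\varepsilon\sum_kw_k$, except with probability $O(d^{-\varepsilon})$. It also shows that the indices with $\xi_k<d^{-\varepsilon}$ carry at most half of the total weight, except with probability at most $2\,\mathbb P(\xi_1<d^{-\varepsilon})$. This is $o(1/\log d)$, since $\mathbb E|\log\xi_1|<\infty$. Hence
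$$\sum_kw_k\xi_k^q\approx\sum_kw_k,\tag{9}$$
simultaneously for any $O(\log d)$ weight vectors. Apply (9) to $S$ and to $\nu^2$.

(b) Lemma D.1(ii)–(iv) gives $S(\mathbf 1)\approx d^\alpha$ and $\nu(\mathbf 1)^2\approx\operatorname{tr}B^2$.

(c) Lemma D.1(iii) gives $S(h)\succ\bar h\,d^\alpha$. Clearly $\nu(h)\le\nu(\mathbf 1)\max_kh_k$. ∎

### D.3 Order-Preserving Rules

*Proof of Theorem 3.6.* Lemma D.1(ii) and Cauchy–Schwarz give, for every $r\le d$,
$$\sum_{k\le r}\gamma_kh_k\prec d^\alpha\sqrt r\,\nu(h).$$
Taking $r=d$ proves the bound for all rules.

Now let $h$ be order-preserving, and take $r=\lceil d^\eta\rceil$. Lemma D.1(ii) gives $\sum_{k>r}\gamma_kh_k\prec d^\alpha h_r$. Lemma D.1(v) gives $\nu(h)\succ h_r(\operatorname{tr}B^2)^{1/2}$. Thus
$$\mathcal C(h)^\alpha\prec d^\alpha\big(d^{\eta/2}+d_{\rm eff}^{1/2}\big).$$
The claim follows because $d_{\rm eff}\ge1$ and $\eta>0$ is arbitrary. ∎

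### D.4 Freon

*Proof of Theorem 3.7.* By Theorem 3.4(a), we may omit the noise. By Lemma B.2, $h_k\approx k^\theta$ for $k\le d/2$. For $k>d/2$, the same lemma gives
$$h_k\prec d^\theta\Big(\frac{d}{d-k+1}\Big)^{\max\{2c-1,\,0\}}.$$
Summing, and using $c\le1$, we obtain
$$\sum_{k>d/2}h_k\prec d^{\theta+1},\qquad\sum_{k>d/2}h_k^2\prec d^{2\theta}\big(d+d^{4c-2}\big).\tag{10}$$

**Signal.** Lemma D.1(iii) gives $S\succ d^{\alpha+\theta}=d^{2c\alpha}$. For the upper bound, the indices $k\le d/2$ contribute $\sum_{k\le d/2}\sigma_k^{-2c}\,\sigma_k\gamma_k\prec d^{2c\alpha}$, by Lemma D.1(ii). The other indices contribute $\prec d^{\alpha-1}d^{\theta+1}$, by (10). So $S\approx d^{2c\alpha}$.

**Interference for $c\ge1/2$.** Lemma D.1(i), Lemma D.1(iv) and (10) give
$$\nu^2\prec\operatorname{tr}B^{2-2\theta}+d^{2\theta+4c-4}.$$
Since $h_k\succ k^\theta$ for all $k$, Lemma D.1(iv) also gives $\nu^2\succ\operatorname{tr}B^{2-2\theta}$. Finally, $\lambda_k\succ d^{-2}$ and $0\le4c-2\le2$, so Lemma B.2 gives
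$$\nu^2\succ d^{-2}\sum_k\sigma_k^{-(4c-2)}\ge d^{-2}\,\|G^{-1}\|_F^{4c-2}\succ d^{2\theta+4c-4}.$$

**Interference for $c<1/2$.** Here $h_k\prec1$, so $\nu^2\prec\operatorname{tr}B^2$. Lemma D.1(v) gives $\nu^2\succ d^{2\theta\eta}\operatorname{tr}B^2$ for every small $\eta>0$. Hence $\nu^2\approx\operatorname{tr}B^2$. The second term in the formula is negligible, since $d^{2\theta+4c-4}\le d^{-2}\le\operatorname{tr}B^2$.

Substituting into $\mathcal C=(S/\nu)^{1/\alpha}$ completes the proof. ∎

*Proof of Corollary 3.8.* (a) In this range $\theta\ge1/2$ and $4c-4\le-1$. By Lemma D.1(iv), the bracket in Theorem 3.7 is $\approx d^{2\theta-1}$. Since $2c=1+\theta/\alpha$, the exponent is $1+1/(2\alpha)$.

(b) The eigenvalues are $b_j\approx d^{\kappa-1}j^{-\kappa}$. So $\operatorname{tr}B^q\approx\max\{d^{q(\kappa-1)},d^{1-q}\}$ for each fixed real $q$. Substitute $q=2-2\theta_+$ in Theorem 3.7.

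(c) For $\kappa=1$, the exponent in (b) equals $1+1/(2\alpha)$ exactly when $\theta\ge1/2$ and $c\le3/4$. For $\alpha=1$, this forces $c=3/4$. ∎

## E Frequent Items

*Proof of Proposition 3.9.* Let $d^\varepsilon\le n\le16d$. Since $c\le3/4$, Lemma B.2, (9) and (10) show that every block satisfies
$$\|h_{[k]}\|_2^2\prec k^{2\theta+1}.\tag{11}$$
Put
$$\beta_k=\min\{1/k,\|B\|\},\qquad\psi^2=n^{2\theta-1}+\max_{k\le n}k^{2\theta}\beta_k.$$
Lemma B.3 gives $\|B^{1/2}V_{[k]}\|^2\prec\beta_k$. If $\theta>0$, then $\psi^2\le2n^{2\theta-1}+1$. If $\theta=0$, then $\psi^2\le1/n+\|B\|$. In both cases, $\psi\le d^{-\delta}n^\theta$ for a fixed $\delta>0$ and large $d$. By Lemma C.1(a), it suffices to show that
$$m_n\succ n^\theta,\qquad\tau_n\prec\psi,\qquad|\mu_n-m_n|\prec\psi.$$

**Step 1: the mean.** By (9) and the non-negativity of the coefficients of $m_n$, we may omit the noise. Then $K=(GG^\top)^{1-c}$.

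Given $Y$, the vectors $g_l=B^{1/2}Z^\top e_l$ are i.i.d. $\mathcal N(0,B)$, and $G^\top G=\sum_ls_lg_lg_l^\top$. Let
$$M_l=G^\top G-s_lg_lg_l^\top,\qquad q_l=s_l\,g_l^\top(M_l+s_lI)^{-1}g_l.$$
The inequality $x^{1-c}\ge x/(1+x)$ and the Sherman–Morrison formula give
$$K_{ll}\ge s_l^{1-c}\,e_l^\top G(G^\top G+s_lI)^{-1}G^\top e_l=s_l^{1-c}\frac{q_l}{1+q_l}.$$
The bottom $\lceil d/2\rceil$ eigenvalues of $M_l$ are $\prec p_d^2\prec s_l$. Given $Y$, their eigenspace is independent of $g_l$. By the floor and (G1), the projection of $g_l$ onto it has norm $\succ1$. So $q_l\succ1$ and $K_{ll}\succ s_l^{1-c}$. It follows that
$$m_n\succ\frac{p_n}{n}\operatorname{tr}(\Sigma^{-c}C_n).$$
Let $r=\min\{n,\lfloor d/2\rfloor\}$, so that $r\approx n$. By Lemma B.1, $C_n$ has $r$ eigenvalues that are $\succ1$. By Lemma B.2, $\Sigma^{-c}\succ p_n^{-2c}\,\Pi$ for a projection $\Pi$ of codimension at most $r/2$. Hence $\operatorname{tr}(\Sigma^{-c}C_n)\succ np_n^{-2c}$, and $m_n\succ p_n^{1-2c}=n^\theta$.

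**Step 2: the interference.** By Lemma C.2 and (11), block $k$ contributes $\prec k^{2\theta}\|X_n^\top V_{[k]}\|^2/n$ to $\tau_n^2$.

- For $k\le n$, the mirror image of (3) bounds this by $k^{2\theta}(1/n+\beta_k)\le\psi^2$.
- For $k>n$, Lemma B.3 bounds it by $k^{2\theta}(n/k)^{2\alpha}/n\le n^{2\theta-1}$.

**Step 3: the first term of (7).** We claim that $\|H_n\|\prec(n/d)^{2\alpha}$. For $n>d/4$, this follows from $\|H_n\|\le1$. For $n\le d/4$, let $\Sigma'=\Sigma-p_n^2C_n$, which is independent of $Y_n$. The Woodbury identity gives
$$H_n=\big(I+p_n^2Y_n^\top(\Sigma')^{-1}Y_n\big)^{-1}.$$
The bottom $\lceil d/2\rceil$ eigenvalues of $\Sigma'$ are $\prec p_d^2$. By the floor and (G1), the projection of $Y_n$ onto their eigenspace has smallest singular value $\succ1$. This proves the claim.

By (11) and Lemma D.1(i), $\nu\prec d^\theta$. Since $\theta\le\alpha$, the first term of (7) is
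$$\prec d^\theta(n/d)^\alpha n^{-1/2}\prec n^{\theta-1/2}\le\psi.$$

**Step 4: the second term of (7).** The matrix $Q_n$ is independent of $Z$. It satisfies $\|Q_n\|\le1$ by (5), and $\|Q_n\|_F^2=\operatorname{tr}(I-H_n)\le n$.

Let $M=(nB+I)^{-1/2}B^{1/2}$, so that $\|M\|\le n^{-1/2}$ and $\|M\|_F\le1$. By (G4), $\|MZ^\top Q_n\|\prec1$. Therefore
$$\|V_{[k]}^\top B^{1/2}Z^\top Q_n\|\prec\sqrt{1+n\beta_k}.$$
By (5) and Lemma B.3, $\|\mathcal D(C_n)^{1/2}U_{[k]}\|\prec\rho(n,k)$. With (11), block $k$ contributes
$$\prec\frac1n\,\rho(n,k)\,k^{\theta+1/2}\sqrt{1+n\beta_k}$$
to the second term of (7).

- For $k\le n$, this equals $k^\theta\sqrt{1/n+\beta_k}\le\psi$.
- For $k>n$, it is at most $\sqrt2\,n^{\theta-1/2}(n/k)^{\alpha-\theta-1/2}\le\sqrt2\,\psi$, because $\alpha-\theta=2\alpha(1-c)\ge1/2$.

Summing over the $O(\log d)$ blocks completes the proof. ∎
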